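\documentclass[a4paper]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Random restarts in Regular Decomposition: the exact exponent for generic dense stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The greedy algorithm of Regular Decomposition starts from a uniformly random partition of a graph and repeatedly moves all nodes to the classes that encode their links best. We determine how many starts it needs on a dense stochastic block model with $n$ nodes, a fixed number $k$ of blocks and fixed link probabilities in $(0,1)$. Suppose that no block has exactly the average expected degree. Then, for any fixed number $K\ge m\ge2$ of classes, the probability that at least $m$ of them survive the first iteration has the exact order $(\sqrt{\log n}/n)^{m-2}$. If, in addition, the matrix of link probabilities is non-singular and $K=k$, then $n^{k-2+o(1)}$ starts are necessary and sufficient for finding the true partition. Almost every model satisfies both assumptions. In contrast, if the matrix is non-singular and all blocks have the same expected degree, a single start succeeds with probability bounded away from zero.
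\end{abstract}

\tableofcontents

\section{Introduction}

A common way of summarizing a large graph is to divide its nodes into a few classes and to record the link densities between them. The quality of such a summary is easy to evaluate, but there are exponentially many candidates. In practice one improves a random partition greedily, repeats this many times and keeps the best result. The method is useful only if the number of repetitions is moderate.

The Regular Decomposition of Reittu, Bazs\'o and Norros \cite{rbn} is a method of this kind, based on the minimum description length principle. For a dense stochastic block model (SBM) with $k$ blocks, they prove that with high probability the true partition has the shortest code among all partitions with at most $k$ classes. They also prove that near the true partition, correcting a misplaced node shortens the code \cite[Theorem 4.1 and Proposition 5.1]{rbn}. For the minimization they propose a greedy algorithm with uniformly random starts. They observe that it has to be rerun often, and use 2000 runs for five blocks on 1000 nodes.

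The neighbourhood covered by their local result contains an exponentially small fraction of all partitions. We ask how far the guarantee can be extended: from what fraction of the starts does the algorithm reach the true partition? Since the statistical problem becomes easier as $n$ grows, one might expect this fraction to stay bounded away from zero.

We show that for almost every SBM the fraction is $n^{-(k-2)+o(1)}$. Thus every block after the second multiplies the number of starts by about $n$. The obstacle is the variation of expected degrees between the blocks, which otherwise makes the problem easy: when these degrees are distinct, sorting the nodes by degree already reveals the blocks \cite{cdr}.

The mechanism is as follows. The mean degree of a random class deviates from that of the whole graph by an amount of order $\sqrt n$. In the first iteration this deviation outweighs everything else. All nodes of more than average degree choose the class with the highest mean degree, all others choose the class with the lowest, and the remaining classes become empty. Two classes can share the nodes on one side of the average only if their mean degrees agree to within about $\sqrt{(\log n)/n}$. Such a tie has probability of order $\sqrt{\log n}/n$, and $k-2$ ties are needed. For the converse, we show that $k-2$ suitably placed ties lead to the true partition in two iterations.

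The contributions are (i) the exact order of the probability that $m$ classes survive, when no block has the average degree, (ii) the exact exponent $k-2$ of the number of starts, under a further condition that every non-singular model satisfies, (iii) a constant success probability under the latter condition when all degrees are equal, and (iv) a corresponding lower bound for the matrix version of the algorithm. These results concern a specific algorithm with a uniformly random start. They are not hardness results for the recovery problem, and they do not cover variants that refill empty classes.

Section \ref{basicsec} defines the model and the algorithm. The main result, Theorem \ref{mainthm}, is stated in Section \ref{resultsec} and proved in Section \ref{proofsec} through a series of propositions. Section \ref{algosec} draws the algorithmic consequences and gives an example. Standard probabilistic estimates are collected in Appendix \ref{appsec}.

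\subsection{Related work}

Convergence theorems for iterations of this type usually assume an informative start; see Lu and Zhou \cite{luzhou} and Zhang and Zhou \cite{zhangzhou}. Li and Le \cite{lile} study variational inference with hard thresholding, which is nearly the same iteration as the one considered here. Their theorems concern equal blocks and a random start that is correlated with the truth.

The closest work on uninformative starts that we know is by Sarkar, Wang and Mukherjee \cite{swm}. They analyse soft mean field updates for two equal blocks. A random start then succeeds with constant probability if the parameters are known, and is drawn to an uninformative point if they are estimated. They leave the case of more blocks open. For planted bisections, hill-climbing from a random start is known to succeed \cite{carson}. All nodes have the same expected degree in these models, so the effect studied here is absent.

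For Gaussian mixtures, Jin et al.\ \cite{jin} construct instances on which randomly initialized EM succeeds with probability $e^{-\Omega(k)}$. That bound is for specially arranged instances and does not decrease with the sample size. Lederman et al.\ \cite{lederman} show that at high noise and dimension, nearly all balanced bipartitions are fixed points of Lloyd's algorithm. Bad local optima and overlap gaps in SBMs are exhibited in \cite{cojaoghlan,bhamidi}. We are not aware of an earlier result that gives a polynomial restart exponent for an SBM.

Two qualitative ingredients of our argument are familiar. A random partition places all class centres near the overall mean \cite{hamerly}, and empty classes are a known practical problem in block clustering \cite{keribin}. Writing the update in terms of a convex function is standard in Bregman co-clustering \cite{banerjee}.

\section{Basics and definitions}\label{basicsec}

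\subsection{Stochastic block models}

Fix $k\ge2$, a vector $\gamma=(\gamma_1,\ldots,\gamma_k)$ of positive numbers with sum one, and a symmetric $k\times k$ matrix $D=(d_{ij})$ with entries in $(0,1)$ and distinct rows.

\begin{definition}\label{sbmdef}
Let $\xi_n=\{A_1,\ldots,A_k\}$ be a partition of an $n$-element set $V$ with $|A_i|=\gamma_in+O(1)$. In the random graph $G_n$, distinct nodes $v\in A_i$ and $w\in A_j$ are linked with probability $d_{ij}$, independently for all pairs.
\end{definition}

Let $\mathbf e_i$ be the $i$th unit vector, $\one$ the all-ones vector and $J=\one\one^T$. The mean density, the \emph{degree excesses} and the \emph{centred rows} of the model are
\[
\bar d=\gamma\cdot D\gamma,\qquad \delta_i=(D\gamma)_i-\bar d,\qquad \psi_i=D(\mathbf e_i-\gamma).
\]
Note that $\gamma\cdot\delta=0$ and $\gamma\cdot\psi_i=\delta_i$. We use two conditions:
\begin{itemize}
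\item[(G)] \emph{Degree gap:} $\delta_i\ne0$ for all $i$.
\item[(S)] \emph{Separate directions:} all $\psi_i$ are non-zero, and none is a positive multiple of another.
\end{itemize}
Condition (S) holds if $D$ is non-singular, because for $j\neq i$ the $i$th coordinates of $\mathbf e_i-\gamma$ and $\mathbf e_j-\gamma$ have opposite signs. Each $\delta_i$ is a non-zero linear function of $D$. Hence, for every $\gamma$, both conditions hold for Lebesgue almost every $D$.

Under (G), let $V^+$ and $V^-$ be the unions of the blocks with $\delta_i>0$ and $\delta_i<0$, respectively. Both are non-empty.

\subsection{The greedy iteration}

Fix a number $K\ge2$ of classes, not necessarily equal to $k$. A \emph{labelling} $R:V\to\{1,\ldots,K\}$ has classes $B_\alpha=R^{-1}(\alpha)$, with sizes $n_\alpha$ and relative sizes $\pi_\alpha=n_\alpha/n$. Let $e_{\alpha\beta}$ be the number of links between $B_\alpha$ and $B_\beta$, and $e_{\alpha\alpha}$ the number inside $B_\alpha$. Put
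\[
P_{\alpha\beta}=\frac{e_{\alpha\beta}}{n_\alpha n_\beta}\quad(\alpha\ne\beta),\qquad
P_{\alpha\alpha}=\frac{e_{\alpha\alpha}}{\binom{n_\alpha}{2}},\qquad
x_{v\beta}=\frac{|\{w\in B_\beta: w\sim v\}|}{n_\beta}.
\]
Let $H$ be the binary entropy function, with natural logarithms. For fixed $K$, the block model code of \cite{rbn} has length
\begin{equation}\label{codelength}
L(G_n|R)=\sum_\alpha\binom{n_\alpha}{2}H(P_{\alpha\alpha})+\sum_{\alpha<\beta}n_\alpha n_\beta H(P_{\alpha\beta})+O(n).
\end{equation}

\begin{definition}\label{phidef}
The labelling $\Phi(R)$ gives each node $v$ the smallest label $\alpha$ that maximizes the score
\[
s_\alpha(v)=\sum_\beta\pi_\beta\big[x_{v\beta}\log P_{\alpha\beta}+(1-x_{v\beta})\log(1-P_{\alpha\beta})\big].
\]
\end{definition}

This is the map $\Phi$ of \cite[Section 6.1]{rbn}. The algorithm ARGMAX of that paper draws $R$ at random and applies $\Phi$ until the labelling no longer changes. If a class becomes empty, it discards the run and draws again.

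We also allow a run to continue with its non-empty classes only, so that all iterates are defined and the number of classes never increases. The conventions for singleton classes and for $\log0$ play no role below.

Throughout, $R$ is uniform on all $K^n$ labellings and independent of $G_n$. Requiring its classes to be non-empty, as ARGMAX does, changes probabilities by an exponentially small amount.

\section{The success probability of a random start}\label{resultsec}

For $2\le m\le K$, let
\[
q_m(G_n)=\PP\big(\Phi(R)\text{ has at least $m$ non-empty classes}\mid G_n\big).
\]
When $K=k$, let
\[
p(G_n)=\PP\big(\Phi^j(R)\text{ induces }\xi_n\text{ for some }j\ge1\mid G_n\big).
\]
Thus $p(G_n)$ is the relative size of the basin of attraction of the true partition. Denote
\[
\rho_n=\frac{\sqrt{\log n}}{n}.
\]
The symbols $c$ and $C$ stand for positive constants independent of $n$, and \emph{with high probability} means with probability tending to one as $n\to\infty$.

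\begin{thm}\label{mainthm}
Let $G_n$ be as in Definition \ref{sbmdef}, and let $K\ge2$ be fixed.
\begin{enumerate}
\item\label{collapseclaim} Under (G), $\Phi(R)$ induces the partition $\{V^+,V^-\}$ with probability $1-O(\rho_n)$.
\item\label{surviveclaim} Under (G), for $2\le m\le K$, we have $\EE\, q_m(G_n)\le C\rho_n^{m-2}$, and $q_m(G_n)\ge c\rho_n^{m-2}$ with high probability.
\item\label{successclaim} Under (G) and (S), for $K=k$, we have $\EE\, p(G_n)\le C\rho_n^{k-2}$, and $p(G_n)\ge cn^{-(k-2)}$ with high probability. In particular, with high probability,
\[
p(G_n)=n^{-(k-2)+o(1)}.
\]
\item\label{regularclaim} If $\delta=0$, (S) holds and $K=k$, then $p(G_n)\ge c$ with high probability.
\end{enumerate}
The lower bounds on $p(G_n)$ remain valid if only two iterations are allowed.
\end{thm}
\begin{proof}
Claim \ref{collapseclaim} and the upper bound in claim \ref{surviveclaim} are Corollary \ref{uppercor}. The upper bound in claim \ref{successclaim} follows because $p\le q_k$, and Markov's inequality turns it into a bound that holds with high probability. The three lower bounds are Propositions \ref{surviveprop}, \ref{successprop} and \ref{regularprop}.
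\end{proof}

The lower bounds hold conditionally on the graph. This is the form needed for restarts, since all runs use the same graph.

\begin{remark}
Claim \ref{successclaim} determines the power of $n$ but not the power of $\log n$. Its upper bound does not use (S). Models in which some but not all $\delta_i$ vanish are not covered by the theorem.
\end{remark}

\section{Proof of Theorem \ref{mainthm}}\label{proofsec}

We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, and assume throughout that $n$ is large.

We first express the fluctuations of a random labelling in units in which they have order one. Let $\hat\gamma_i=|A_i|/n$ and $N_{i\alpha}=|A_i\cap B_\alpha|$, and let $g_\alpha=(N_{i\alpha}/n_\alpha)_{i=1}^k$ be the composition of class $\alpha$. Define
\begin{align*}
\nu&=n^{-1/2}\max_{i,\alpha}\big|N_{i\alpha}-|A_i|/K\big|,&
h_\alpha&=\sqrt n\,(g_\alpha-\hat\gamma),\qquad u_\alpha=h_\alpha\cdot D\hat\gamma,\\
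W_{\alpha\beta}&=n\,(P_{\alpha\beta}-g_\alpha\cdot Dg_\beta),&
z_{v\beta}&=\sqrt n\,\big(x_{v\beta}-(Dg_\beta)_i\big)\quad(v\in A_i).
\end{align*}
Then $\one\cdot h_\alpha=0$, $\sum_\alpha\pi_\alpha h_\alpha=0$ and $u_\alpha=\delta\cdot h_\alpha+O(\|h_\alpha\|/n)$. We have the identities
\begin{align}
P_{\alpha\beta}&=\hat\gamma\cdot D\hat\gamma+\frac{u_\alpha+u_\beta}{\sqrt n}+\frac{h_\alpha\cdot Dh_\beta+W_{\alpha\beta}}{n},\label{Pexp}\\
x_{v\beta}&=(D\hat\gamma)_i+\frac{(Dh_\beta)_i+z_{v\beta}}{\sqrt n}\qquad(v\in A_i).\label{xexp}
\end{align}
To separate the row means of $P$ from the rest, put
\begin{gather*}
Y_\alpha=\sum_\beta\pi_\beta W_{\alpha\beta},\qquad \bar Y=\sum_\alpha\pi_\alpha Y_\alpha,\qquad T_\alpha=nu_\alpha+\sqrt n\,Y_\alpha,\\
F_{\alpha\beta}=h_\alpha\cdot Dh_\beta+W_{\alpha\beta}-Y_\alpha-Y_\beta+\bar Y.
\end{gather*}
For a given pair of labels $(\alpha,\alpha')$, we write $\Delta T=T_\alpha-T_{\alpha'}$, $\Delta F_\beta=F_{\alpha\beta}-F_{\alpha'\beta}$, and so on. By \eqref{Pexp},
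\begin{equation}\label{DeltaP}
n^{3/2}\Delta P_\beta=\Delta T+\sqrt n\,\Delta F_\beta,\qquad \sum_\beta\pi_\beta\Delta F_\beta=0.
\end{equation}

Call the pair $(G_n,R)$ \emph{typical} if the following hold:
\begin{itemize}
\item[(T1)] $\nu$, $\|W\|$ and all $\|z_v\|$ are at most $C_0\sqrt{\log n}$;
\item[(T2)] for every $i$ and $\alpha$, some $v\in A_i$ has $z_{v\alpha}\ge\theta\sqrt{\log n}$ and $|z_{v\beta}|\le2$ for all $\beta\ne\alpha$.
\end{itemize}
By Lemma \ref{typicallemma}, we can fix $C_0,\theta>0$ so that the pair is typical with probability $1-O(n^{-2K})$. Let $Z=\max\{1,\nu,\|W\|\}$. For a typical pair, $\pi_\alpha=1/K+O(Z/\sqrt n)$, $\|h\|=O(Z)$ and $\|F\|=O(Z^2)$.

Finally, let $\varphi=-H$ and $\kappa=\varphi'''(\bar d)/\varphi''(\bar d)$. Node $v$ strictly prefers $\alpha$ to $\alpha'$ when
\[
S(v)=\frac{n^{3/2}}{\varphi''(\bar d)}\big(s_\alpha(v)-s_{\alpha'}(v)\big)
\]
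is positive.

\begin{proposition}\label{scoreprop}
There is a constant $C_1$ such that the following hold uniformly for pairs satisfying (T1), labels $\alpha\ne\alpha'$ and nodes $v\in A_i$.
\begin{itemize}
\item[(a)] If $\delta_i\ne0$ and $|\Delta T|>C_1Z^2\sqrt{\log n}$, then $S(v)$ has the sign of $\delta_i\Delta T$.
\item[(b)] If $|\Delta T|\le\log n$, then
\[
S(v)=\delta_i\Delta T+\sum_\beta\pi_\beta\Delta F_\beta\,(\kappa\delta_iu_\beta+\psi_i\cdot h_\beta+z_{v\beta})+o(1).
\]
\item[(c)] If $\delta=0$, then
\[
S(v)=\sum_\beta\pi_\beta\Delta F_\beta\,\psi_i\cdot h_\beta+\sum_\beta\pi_\beta(\Delta F_\beta+\Delta Y)z_{v\beta}+o(1).
\]
\end{itemize}
\end{proposition}
\begin{proof}
We have $x\log y+(1-x)\log(1-y)=\varphi(y)+\varphi'(y)(x-y)$, and the derivative of this expression in $y$ is $\varphi''(y)(x-y)$. By the mean value theorem and \eqref{DeltaP},
\begin{equation}\label{Sexact}
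S(v)=\sum_\beta\pi_\beta\,(\Delta T+\sqrt n\,\Delta F_\beta)\,\chi_\beta,\qquad
\chi_\beta=\frac{\varphi''(y_\beta)}{\varphi''(\bar d)}(x_{v\beta}-y_\beta),
\end{equation}
where $y_\beta$ lies between $P_{\alpha'\beta}$ and $P_{\alpha\beta}$. By \eqref{Pexp}, \eqref{xexp} and (T1), $\chi_\beta=\delta_i+O(\sqrt{(\log n)/n})$. Since $\sum_\beta\pi_\beta\Delta F_\beta=0$, this gives
\begin{equation}\label{Scrude}
S(v)=(\delta_i+o(1))\Delta T+O\big(Z^2\sqrt{\log n}\big),
\end{equation}
and (a) follows.

In case (c) we have $u_\beta=O(\sqrt{\log n}/n)$ for all $\beta$, so $\Delta T=\sqrt n\,\Delta Y+O(\sqrt{\log n})$. Hence $\Delta P_\beta=O((\log n)/n)$ in both (b) and (c), and
\[
y_\beta=\bar d+\frac{u_\alpha+u_\beta}{\sqrt n}+O\Big(\frac{\log n}{n}\Big).
\]
Expanding $\varphi''$ at $\bar d$, and using $(Dh_\beta)_i-u_\beta=\psi_i\cdot h_\beta+O(\|h\|/n)$, we obtain
\[
\chi_\beta=\delta_i+\frac{(\kappa\delta_i-1)u_\alpha}{\sqrt n}
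+\frac{\kappa\delta_iu_\beta+\psi_i\cdot h_\beta+z_{v\beta}}{\sqrt n}+O\Big(\frac{\log n}{n}\Big).
\]
Insert this in \eqref{Sexact}. The first two terms do not depend on $\beta$, so their sum against $\pi_\beta\Delta F_\beta$ vanishes. This gives (b). For (c), use also $\sum_\beta\pi_\beta h_\beta=0$. In both cases the error is $O((\log n)^2/\sqrt n)$.
\end{proof}

Call two labels \emph{tied} if $|\Delta T|\le C_1Z^2\sqrt{\log n}$.

\begin{proposition}\label{tieprop}
Suppose $\delta\ne0$, and let $\cT$ be a forest on $\{1,\ldots,K\}$ with $r$ edges. The probability that (T1) holds and all edges of $\cT$ join tied labels is $O(\rho_n^r)$.
\end{proposition}
\begin{proof}
Both $Z$ and $T$ are functions of the integer arrays $N=(N_{i\alpha})$ and $e=(e_{\alpha\beta})_{\alpha\le\beta}$. Fix an integer $1\le j\le C_0\sqrt{\log n}$. By Lemma \ref{locallemma}, applied to the rows of $N$ and then, given $R$, to the independent counts $e_{\alpha\beta}$, each value of $(N,e)$ with $j\le Z<j+1$ has probability at most
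\begin{equation}\label{atombound}
C\,n^{-k(K-1)/2}\,n^{-K(K+1)/2}\exp(-cj^2).
\end{equation}
We count those values for which the edges of $\cT$ are tied.

Consider first $N$. Since $\|Y\|=O(j)$, a tie implies $\sqrt n\,\Delta u=O(j)$. As $\gamma\cdot\delta=0$, the vector $\delta$ is not constant, and we may assume $\delta_1\ne\delta_2$. Choose rows $3,\ldots,k$ of $N$ and the sum of rows 1 and 2. Row sums are prescribed, so there are $O((j\sqrt n)^{(k-1)(K-1)})$ choices. Now all $n_\alpha$ are fixed, and $\sqrt n\,u_\alpha$ is an affine function of $N_{1\alpha}$ with slope
\[
\frac n{n_\alpha}\big((D\hat\gamma)_1-(D\hat\gamma)_2\big),
\]
which is bounded away from zero.

The forest has $K-r$ components. Choose $N_{1\alpha}$ at one vertex of each component except the last, in $O((j\sqrt n)^{K-r-1})$ ways. This determines $\sqrt n\,u_\alpha$ up to $O(j)$ on these components. Since $\sum_\alpha\pi_\alpha u_\alpha=0$, it does so on the last component as well. Each remaining $N_{1\alpha}$ therefore has $O(j)$ possible values. Altogether, the number of arrays $N$ is
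\begin{equation}\label{Ncount}
O\big(j^C\,n^{k(K-1)/2}\,n^{-r/2}\big).
\end{equation}

Next fix $N$, and choose a root in each component of $\cT$. Each off-diagonal count, and each count $e_{\alpha\alpha}$ at a root, has $O(jn)$ possible values. Given the off-diagonal counts, $T_\alpha$ is an affine function of $e_{\alpha\alpha}$ alone, with slope $n^{3/2}\pi_\alpha/\binom{n_\alpha}2\ge n^{-1/2}$. Proceeding outwards from the roots, each of the other $r$ diagonal counts has $O(j^2\sqrt{n\log n})$ possible values. The number of arrays $e$ is thus
\begin{equation}\label{ecount}
O\Big(j^C\,n^{K(K+1)/2}\Big(\frac{\log n}{n}\Big)^{r/2}\Big).
\end{equation}
The product of \eqref{atombound}, \eqref{Ncount} and \eqref{ecount} is $O(j^{2C}\exp(-cj^2)\rho_n^r)$. Summing over $j$ completes the proof.
\end{proof}

\begin{corollary}\label{uppercor}
Under (G), $\Phi(R)$ induces $\{V^+,V^-\}$ with probability $1-O(\rho_n)$, and $\EE\,q_m(G_n)=O(\rho_n^{m-2})$ for $2\le m\le K$.
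\end{corollary}
\begin{proof}
We may assume (T1). If no two labels are tied, Proposition \ref{scoreprop}(a) sends all of $V^+$ to the label with the largest $T_\alpha$ and all of $V^-$ to the label with the smallest. Proposition \ref{tieprop} with $r=1$ gives the first statement.

If two labels are not tied, all nodes of $V^+$ strictly prefer the same one of them. Hence the labels that receive a node of $V^+$ are pairwise tied. The same holds for the labels that receive nodes of $V^-$ only. If at least $m$ labels receive a node, we therefore find a forest of $m-2$ tied pairs. The number of forests is bounded, so Proposition \ref{tieprop} gives the second statement.
\end{proof}

We turn to the lower bounds. The next proposition shows that, on almost every graph, we can prescribe $h$ and $F$ approximately and place the ties in given intervals, while paying only for the ties.

\begin{proposition}\label{windowprop}
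Fix the following data:
\begin{itemize}
\item vectors $h^*_1,\ldots,h^*_K\in\RR^k$ with $\one\cdot h^*_\alpha=0$ and $\sum_\alpha h^*_\alpha=0$;
\item a symmetric $K\times K$ matrix $F^*$ with zero row sums;
\item a forest $\cT$ on $\{1,\ldots,K\}$ with $r\le K-2$ oriented edges, such that $\delta\cdot h^*_\alpha=\delta\cdot h^*_{\alpha'}$ on each edge, and with $r=0$ if $\delta=0$;
\item a number $\epsilon>0$.
\end{itemize}
For each edge, let $I_{\alpha\alpha'}\subseteq[-\log n,\log n]$ be a deterministic interval of length $\ell_n$, where $\liminf\ell_n>0$. Let $\cE$ be the event that $(G_n,R)$ is typical,
\[
\|h-h^*\|\le\epsilon,\qquad\|F-F^*\|\le\epsilon,\qquad T_\alpha-T_{\alpha'}\in I_{\alpha\alpha'}\ \text{ on all edges of }\cT,
\]
and, in the case $r=0$, $|Y_\alpha-Y_{\alpha'}|\le K$ for all $\alpha,\alpha'$. Then, with high probability,
\[
\PP(\cE\mid G_n)\ge c\,(\ell_n/n)^r.
\]
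\end{proposition}
\begin{proof}
\emph{Step 1: the compositions.} Let $\epsilon'\in(0,\epsilon)$ be small and $C_2$ large. Let $\cC$ be the set of labellings with
\[
\max_\alpha|n_\alpha-n/K|\le C_2\sqrt n,\qquad\|h-h^*\|\le\epsilon',\qquad\sqrt n\,|\Delta u|\le C_2\ \text{ on all edges of }\cT.
\]
This set does not depend on the graph. We claim that
\begin{equation}\label{Cprob}
\PP(R\in\cC)\ge cn^{-r/2}.
\end{equation}

Consider real arrays $N$ with row sums $|A_i|$, using the first $K-1$ columns as coordinates. Let $n_1,\ldots,n_{K-1}$ range within $\sqrt n$ of $n/K$. For given column sums, the arrays are parametrized by the vectors $b_\alpha=h_\alpha-h_K\in\one^\perp$, $\alpha<K$, through
\[
h_\alpha=b_\alpha-\sum_\beta\pi_\beta b_\beta,\qquad N_{\cdot\alpha}=n_\alpha(\hat\gamma+h_\alpha/\sqrt n),\qquad b_K=0.
\]
This affine parametrization has Jacobian of order $n^{(k-1)(K-1)/2}$.

Require that $\|b_\alpha-(h^*_\alpha-h^*_K)\|\le\epsilon'/4$ for all $\alpha$, and that $|\delta\cdot(b_\alpha-b_{\alpha'})|\le n^{-1/2}$ on the edges. These $r$ linear forms vanish at the point $(h^*_\alpha-h^*_K)_\alpha$. They are linearly independent, since $\cT$ is a forest and $\delta$ is not constant when $r>0$. The resulting set of arrays therefore has volume at least $cn^{(k(K-1)-r)/2}$.

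Round the first $K-1$ columns down and adjust the last. This changes $h$ by $O(n^{-1/2})$, so the rounded arrays satisfy the conditions of $\cC$ if $C_2$ is large. Each integer array arises from a set of volume at most one. Each has $\nu=O(1)$, and hence probability at least $cn^{-k(K-1)/2}$ by Lemma \ref{locallemma}. This proves \eqref{Cprob}.

\smallskip
\emph{Step 2: the link counts.} Extend $\cT$ to a spanning tree $\cT'$, and let $\Pi=I-J/K$. For $R\in\cC$, consider
\[
X(R)=\big(\Pi W\Pi,\ (Y_\alpha-Y_{\alpha'})_{(\alpha,\alpha')\in\cT'}\big)\in\mathcal S_0\times\RR^{K-1},
\]
where $\mathcal S_0$ is the space of symmetric matrices with zero row sums. Define $W^*\in\mathcal S_0$ by $W^*_{\alpha\beta}=F^*_{\alpha\beta}-h^*_\alpha\cdot Dh^*_\beta$. Let $Q(R)$ be the product set described by
\begin{gather*}
\|\Pi W\Pi-W^*\|\le\epsilon',\\
\Delta Y\in n^{-1/2}I_{\alpha\alpha'}-\sqrt n\,\Delta u\ \text{ on }\cT,\qquad|\Delta Y|\le1\ \text{ on }\cT'\setminus\cT.
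\end{gather*}
The sets $Q(R)$ lie in a fixed compact set and have volume at least $c(\ell_n/\sqrt n)^r$. For typical pairs, $F_{\alpha\beta}=h_\alpha\cdot Dh_\beta+(\Pi W\Pi)_{\alpha\beta}+o(1)$. Hence, if $\epsilon'$ is small enough, every typical pair with $R\in\cC$ and $X(R)\in Q(R)$ belongs to $\cE$.

Fix $R\in\cC$ and let the graph be random. All limits in this step are uniform over the labellings concerned. Put $\sigma^2=\sum_{i,j}\gamma_i\gamma_jd_{ij}(1-d_{ij})$. The variables $W_{\alpha\beta}$, $\alpha\le\beta$, are independent. Their variances tend to $K^2\sigma^2$ off the diagonal and to $2K^2\sigma^2$ on it. The off-diagonal means are zero, and
\[
\EE\,W_{\alpha\alpha}=\frac n{n_\alpha-1}\Big(g_\alpha\cdot Dg_\alpha-\sum_i(g_\alpha)_id_{ii}\Big)\to K\Big(\bar d-\sum_i\gamma_id_{ii}\Big).
\]
The linear map $W\mapsto X(R)$ annihilates $J$, and it converges to a surjection whose kernel is spanned by $J$. Thus the mean and covariance of $X(R)$ converge to those of a fixed non-degenerate normal density $\zeta$.

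Call $R,R'\in\cC$ \emph{transversal} if every cell $A_i\cap B_\alpha\cap B'_{\alpha'}$ has size within $n^{2/3}$ of $|A_i|/K^2$. Suppose that $P_{\alpha\beta}(R)$ and $P_{\alpha'\beta'}(R')$ are averages over $M$ and $M'$ node pairs. For transversal labellings they share $(1+o(1))MM'/\binom n2$ node pairs, whose link indicators have average variance $\sigma^2+o(1)$. Hence
\[
\operatorname{Cov}\big(W_{\alpha\beta}(R),W_{\alpha'\beta'}(R')\big)\to2\sigma^2
\]
for all four indices. Since $J$ is annihilated, the cross-covariance of $X(R)$ and $X(R')$ tends to zero.

The pair $(X(R),X(R'))$ is an affine function, with coefficients $O(1/n)$, of the link counts inside and between the cells. These are boundedly many independent binomial variables. By Lemma \ref{kmtlemma}, the pair can be coupled to a normal vector with the same mean and covariance, so that their distance is $O((\log n)^2/n)$ outside an event of probability $O(\exp(-c(\log n)^2))$. The density of this vector converges to $\zeta\otimes\zeta$ uniformly on compact sets.

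Every factor of $Q(R)$ has width at least $cn^{-1/2}$. Enlarging or shrinking $Q(R)$ by $O((\log n)^2/n)$ therefore changes its volume by a factor $1+o(1)$. Since $\zeta$ is bounded above and below on compact sets, transversal labellings satisfy
\begin{equation}\label{pairprob}
\PP\big(X(R)\in Q(R),\ X(R')\in Q(R')\big)=(1+o(1))\int_{Q(R)}\zeta\int_{Q(R')}\zeta.
\end{equation}
The same argument with the cells $A_i\cap B_\alpha$ gives, for every $R\in\cC$,
\begin{equation}\label{singleprob}
\PP\big(X(R)\in Q(R)\big)=(1+o(1))\int_{Q(R)}\zeta\ \ge\ c(\ell_n/\sqrt n)^r.
\end{equation}

\smallskip
\emph{Step 3: conditioning on the graph.} Let $U=\PP(R\in\cC,\ X(R)\in Q(R)\mid G_n)$. By \eqref{Cprob} and \eqref{singleprob}, $\EE\,U\ge c(\ell_n/n)^r$. By Hoeffding's inequality, two independent uniform labellings violate the cell size condition with probability $O(\exp(-cn^{1/3}))$. Thus \eqref{pairprob} yields
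\[
\EE\,U^2\le(1+o(1))(\EE\,U)^2+O(\exp(-cn^{1/3})).
\]
By Chebyshev's inequality, $U\ge\frac12\EE\,U$ with high probability. By Markov's inequality, the conditional probability of an atypical pair given $G_n$ is at most $n^{-K}$ with high probability. This is negligible compared with $\EE\,U$.
\end{proof}

We apply Proposition \ref{windowprop} three times. The following observation deals with labels that are far from tied. If $\delta\cdot(h^*_\alpha-h^*_{\alpha'})\ge1$ and $\epsilon\le1/(8k)$, then $T_\alpha-T_{\alpha'}\ge n/2$ on $\cE$. Under (G), Proposition \ref{scoreprop}(a) then shows that, on $\cE$,
\begin{equation}\label{farlabels}
\text{nodes of $V^+$ strictly prefer $\alpha$ to $\alpha'$, and nodes of $V^-$ the reverse.}
\end{equation}

\begin{proposition}\label{surviveprop}
Under (G), for $2\le m\le K$, we have $q_m(G_n)\ge c\rho_n^{m-2}$ with high probability.
\end{proposition}
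\begin{proof}
Choose $f\in\RR^k$ with $\one\cdot f=0$ and $\delta\cdot f=1$. Let $h^*_\alpha=f$ for $\alpha<m$, $h^*_m=-(m-1)f$, and $h^*_\alpha=0$ for $\alpha>m$. Let $F^*=KI-J$ and $\epsilon=1/(8k)$, and let $\cT$ be a star on $\{1,\ldots,m-1\}$. With $t=\theta\sqrt{\log n}$, take all intervals to be $[-t/8,t/8]$. Then $\PP(\cE\mid G_n)\ge c\rho_n^{m-2}$ with high probability.

On $\cE$, by \eqref{farlabels}, all nodes of $V^-$ receive label $m$ and all nodes of $V^+$ receive labels below $m$. Fix $\alpha<m$, and take a node $v\in V^+$ as in (T2). For any other $\alpha'<m$, we have $|\Delta T|\le t/4$ and $\pi_\alpha(F_{\alpha\alpha}-F_{\alpha'\alpha})\ge1/2$. Proposition \ref{scoreprop}(b) gives
\[
S(v)\ge\tfrac12z_{v\alpha}-\tfrac14t-O(1)\ge\tfrac14t-O(1)>0.
\]
So $v$ receives label $\alpha$, and the classes $1,\ldots,m$ of $\Phi(R)$ are non-empty.
\end{proof}

\begin{proposition}\label{successprop}
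Assume (G), (S) and $K=k$. With high probability,
\[
\PP\big(\Phi^2(R)\text{ induces }\xi_n\mid G_n\big)\ge cn^{-(k-2)}.
\]
\end{proposition}
\begin{proof}
We arrange that most nodes of $A_i$ receive label $i$. Put
\[
w_\alpha=\frac{\psi_\alpha}{|\delta_\alpha|},\qquad
f_\alpha=\frac{\mathbf e_\alpha-\gamma}{|\delta_\alpha|}-\frac1k\sum_\beta\frac{\mathbf e_\beta-\gamma}{|\delta_\beta|},\qquad
\langle x,y\rangle=\sum_\beta(x\cdot f_\beta)(y\cdot f_\beta).
\]
Then $\one\cdot f_\alpha=0$, $\sum_\alpha f_\alpha=0$, and
\[
D(f_\alpha-f_{\alpha'})=w_\alpha-w_{\alpha'},\qquad\delta\cdot(f_\alpha-f_{\alpha'})=\sgn\delta_\alpha-\sgn\delta_{\alpha'}.
\]

If $\langle x,x\rangle=0$, then $x_\beta-\gamma\cdot x=a|\delta_\beta|$ for some $a$ and all $\beta$. Averaging with weights $\gamma_\beta$ gives $a=0$, so $x$ is a constant vector. Now let $\alpha\ne i$ with $\sgn\delta_\alpha=\sgn\delta_i$. The vector $w_i-w_\alpha$ is non-zero by (S) and orthogonal to $\gamma$, so it is not constant. Hence there is $\mu>0$ such that, for all these pairs,
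\begin{equation}\label{margin}
\tfrac12|\delta_i|\,\langle w_i-w_\alpha,w_i-w_\alpha\rangle\ge\mu.
\end{equation}

For a constant $t\ge1$ to be chosen, set
\[
h^*_\alpha=tf_\alpha,\qquad F^*_{\alpha\beta}=k\,f_\alpha\cdot Df_\beta,\qquad
\tau_\alpha=-\frac t2(\sgn\delta_\alpha)\langle w_\alpha,w_\alpha\rangle-\frac\kappa k\sum_\beta F^*_{\alpha\beta}\,\delta\cdot h^*_\beta.
\]
Let $\cT$ consist of a star on $\{\alpha:\delta_\alpha>0\}$ and a star on $\{\alpha:\delta_\alpha<0\}$. It has $k-2$ edges. Take $I_{\alpha\alpha'}=\tau_\alpha-\tau_{\alpha'}+[-\epsilon,\epsilon]$, where $\epsilon\le1/(8k)$. Then $\PP(\cE\mid G_n)\ge cn^{-(k-2)}$ with high probability.

Suppose that $\cE$ holds, and let $v\in A_i$. By \eqref{farlabels}, $v$ prefers $i$ to every label of the opposite sign. For a label $\alpha\ne i$ of the same sign, apply Proposition \ref{scoreprop}(b) to the pair $(i,\alpha)$. At the prescribed values, the part of that expression not involving $z_v$ equals
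\begin{align*}
&\delta_i(\tau_i-\tau_\alpha)+\frac1k\sum_\beta(F^*_{i\beta}-F^*_{\alpha\beta})(\kappa\delta_i\,\delta\cdot h^*_\beta+\psi_i\cdot h^*_\beta)\\
&\qquad=t|\delta_i|\Big(\langle w_i-w_\alpha,w_i\rangle-\tfrac12\langle w_i,w_i\rangle+\tfrac12\langle w_\alpha,w_\alpha\rangle\Big)\\
&\qquad=\tfrac t2|\delta_i|\,\langle w_i-w_\alpha,w_i-w_\alpha\rangle.
\end{align*}
By \eqref{margin}, it follows that
\begin{equation}\label{finalmargin}
S(v)\ge t\mu-C(t)\epsilon-C_4\|z_v\|-o(1),
\end{equation}
where $C_4=2\|F^*\|+2$ does not depend on $t$.

Assume that $G_n$ has the properties in Lemma \ref{graphlemma}, with constants $C_3$ and $\epsilon_0$. Put $z_0=\sqrt{C_3/\epsilon_0}$. Then at most $\epsilon_0n$ nodes have $\|z_v\|>z_0$. Choose first $t$ so that $t\mu\ge C_4z_0+2$, and then $\epsilon$ so that $C(t)\epsilon\le1$. By \eqref{finalmargin}, $\Phi(R)$ gives the true label to all but at most $\epsilon_0n$ nodes. By Lemma \ref{graphlemma}, $\Phi^2(R)$ is the true labelling.
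\end{proof}

\begin{proposition}\label{regularprop}
Assume $\delta=0$, (S) and $K=k$. With high probability,
\[
\PP\big(\Phi^2(R)\text{ induces }\xi_n\mid G_n\big)\ge c.
\]
\end{proposition}
\begin{proof}
Let $w_\alpha$ now be the Euclidean unit vector in the direction of $\psi_\alpha$, let $\bar w=\frac1k\sum_\alpha w_\alpha$, and put
\[
f_\alpha=w_\alpha-\bar w-\big(\one\cdot(w_\alpha-\bar w)\big)\gamma.
\]
Then $\one\cdot f_\alpha=0$ and $\sum_\alpha f_\alpha=0$. Since $\gamma\cdot\psi_i=0$, condition (S) and the Cauchy--Schwarz inequality give, for some $\mu>0$,
\[
\psi_i\cdot(f_i-f_\alpha)=\psi_i\cdot(w_i-w_\alpha)\ge\mu\qquad(\alpha\ne i).
\]
Apply Proposition \ref{windowprop} with $h^*_\alpha=tf_\alpha$, $F^*=kI-J$ and $r=0$. Then $\PP(\cE\mid G_n)\ge c$ with high probability.

For $v\in A_i$ and the pair $(i,\alpha)$, the first sum in Proposition \ref{scoreprop}(c) equals $t\psi_i\cdot(f_i-f_\alpha)$ at the prescribed values. Thus \eqref{finalmargin} holds on $\cE$ for all $\alpha\neq i$, with $C_4=2\|F^*\|+2+k$. The last paragraph of the previous proof applies unchanged.
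\end{proof}

\section{Algorithms and illustrations}\label{algosec}

\subsection{The number of restarts}

\begin{corollary}\label{restartcor}
Assume (G), fix $K\ge2$, and let $\omega_n\to\infty$. Each of the following holds with high probability over the graph and the independent random starts.
\begin{enumerate}
\item ARGMAX with $K$ classes draws at least $\rho_n^{-(K-2)}/\omega_n$ starts before it completes a single run.
\item Fix $a\ge0$, and make at most $n^a$ runs, each continuing with its non-empty classes. From the first iteration on, no run has more than $\lfloor a\rfloor+2$ classes. If $a<k-2$, all these iterates have code length at least $L(G_n|\xi_n)+cn^2$.
\item If (S) holds and $K=k$, then among $\lceil\omega_nn^{k-2}\rceil$ starts at least one reaches $\xi_n$ in two iterations and stays there.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim and the bound on the number of classes follow from Corollary \ref{uppercor} by a union bound over the starts. The third claim follows from Proposition \ref{successprop} and Lemma \ref{graphlemma}, because the starts are independent given $G_n$.

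It remains to bound the code length. Put $y_\alpha=(N_{i\alpha}/n)_{i=1}^k$, so that $\pi_\alpha=\one\cdot y_\alpha$. By the norm bound in Lemma \ref{graphlemma}, the link counts of all labellings are simultaneously within $O(n^{3/2})$ of their means. Hence \eqref{codelength} gives, uniformly,
\[
\frac{L(G_n|R)}{n^2}=\frac12\sum_{\alpha,\beta}\pi_\alpha\pi_\beta\,H\Big(\frac{y_\alpha\cdot Dy_\beta}{\pi_\alpha\pi_\beta}\Big)+o(1),
\]
where empty classes contribute zero. The sum is continuous in $y$. When $\sum_\alpha y_\alpha=\gamma$, concavity shows that it is at least its value at the true partition. Equality requires $d_{ij}$ to be constant on each product of the supports of $y_\alpha$ and $y_\beta$.

With fewer than $k$ classes, some support contains two indices, and equality would make the corresponding rows of $D$ identical. So the inequality is strict, and compactness gives a uniform gap.
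\end{proof}

The second claim holds for every fixed $K$. Starting with spare classes therefore does not reduce the exponent.

\begin{remark}
The proof of Theorem \ref{mainthm} uses only that $\varphi$ is smooth on $(0,1)$ with $\varphi''>0$. The theorem thus holds for every score
\[
s_\alpha(v)=\sum_\beta\pi_\beta\big[\varphi(P_{\alpha\beta})+\varphi'(P_{\alpha\beta})(x_{v\beta}-P_{\alpha\beta})\big]
\]
with such a $\varphi$. This includes least squares, $\varphi(y)=y^2$, and the Poisson score, $\varphi(y)=y\log y$.
\end{remark}

\begin{remark}
The thresholded variational update of \cite[Algorithm 1]{lile} differs from $\Phi$ in two ways. It adds $\log\pi_\alpha$ to $ns_\alpha(v)$, and it does not count $v$ as its own non-neighbour. Under (T1), these changes alter $S(v)$ by $O(Z)$ and $O(|\Delta T|/n+Z^2/\sqrt n)$, respectively. Both are absorbed in \eqref{Scrude}. Hence Corollary \ref{uppercor} also holds for that update with a uniformly random start.
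\end{remark}

\subsection{The algorithm for matrices}

Consider an $n\times n'$ matrix, where $n'/n$ has a finite positive limit. Its rows and columns are divided into fixed numbers of blocks, of sizes $\gamma_in+O(1)$ and $\gamma'_jn'+O(1)$. The entries are independent Poisson variables, with block means given by a fixed positive matrix $\Lambda$.

The matrix version of ARGMAX \cite[Section 6.1]{rbn} draws independent uniform labellings of the rows and the columns, with $K$ and $K'$ classes. It updates both simultaneously, using the Poisson score.

\begin{proposition}
Suppose that no coordinate of $\Lambda\gamma'$ or $\Lambda^T\gamma$ equals $\gamma\cdot\Lambda\gamma'$. Fix $2\le m\le K$ and $2\le m'\le K'$. The probability that at least $m$ row classes and $m'$ column classes survive the first iteration is $O(\rho_n^{m+m'-4})$.
\end{proposition}
\begin{proof}
Let $e_{\alpha\beta}$ and $P_{\alpha\beta}$ be the sums and averages of the entries over pairs of classes. Define the quantities of Section \ref{proofsec} for the rows and, with primes, for the columns, always scaling by powers of $n$. In particular,
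\begin{gather*}
W_{\alpha\beta}=n(P_{\alpha\beta}-g_\alpha\cdot\Lambda g'_\beta),\qquad u_\alpha=h_\alpha\cdot\Lambda\hat\gamma',\qquad Y_\alpha=\sum_\beta\pi'_\beta W_{\alpha\beta},\\
F_{\alpha\beta}=h_\alpha\cdot\Lambda h'_\beta+W_{\alpha\beta}-Y_\alpha-Y'_\beta+\bar Y,\qquad Z=\max\{1,\nu,\nu',\|W\|\}.
\end{gather*}
By Chernoff bounds, (T1) holds for both rows and columns with probability $1-O(n^{-K-K'})$ if $C_0$ is large. Equation \eqref{DeltaP} holds with weights $\pi'_\beta$, so \eqref{Scrude} holds for the rows, and symmetrically for the columns. As in Corollary \ref{uppercor}, survival requires forests of $r=m-2$ tied row pairs and $r'=m'-2$ tied column pairs.

We count as in Proposition \ref{tieprop}, for $j\le Z<j+1$. The bound \eqref{Ncount} applies to the two composition arrays separately, and together they contribute a factor $n^{-(r+r')/2}$. Given the labellings, the $KK'$ counts $e_{\alpha\beta}$ are independent Poisson variables with means of order $n^2$. By Stirling's formula, each value of $e$ in the range considered has conditional probability at most $Cn^{-KK'}\exp(-c\|W\|^2)$.

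The possible matrices $W$ lie on a lattice with mesh of order $1/n$, inside a cube of side $O(j)$. The ties confine $r+r'$ linear forms $\Delta Y$, $\Delta Y'$ to intervals of length $O(j^2\sqrt{(\log n)/n})$, a bound much larger than the mesh. These forms converge to differences of unweighted row means and of unweighted column means along two forests, and those are linearly independent. Comparing volumes, the number of admissible $W$ is
\[
O\Big(j^C\,n^{KK'}\Big(\frac{\log n}n\Big)^{(r+r')/2}\Big).
\]
The probability for a given $j$ is therefore $O(j^{C}\exp(-cj^2)\rho_n^{r+r'})$, and we sum over $j$.
\end{proof}

\subsection{An example: the planted partition model}

Let $d_{ii}=a$ and $d_{ij}=b$ for $i\ne j$, where $a,b\in(0,1)$ and $a\ne b$, and take $K=k$. Then
\[
\psi_i=(a-b)(\mathbf e_i-\gamma),\qquad\delta_i=(a-b)\Big(\gamma_i-\sum_j\gamma_j^2\Big),
\]
so (S) always holds.

If the blocks have equal sizes, then $\delta=0$. A number of starts independent of $n$ then finds $\xi_n$ with any prescribed probability below one. If instead $\gamma_i\ne\sum_j\gamma_j^2$ for all $i$, the number of starts needed is $n^{k-2+o(1)}$. The latter case includes size vectors arbitrarily close to the uniform one. For five blocks, an arbitrarily small fixed change in the relative block sizes thus raises the number of starts from $O(1)$ to $n^{3+o(1)}$, however far apart $a$ and $b$ are.

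\appendix

\section{Local limit bounds and other probabilistic preliminaries}\label{appsec}

\begin{lem}\label{locallemma}
\begin{enumerate}
\item If $X$ is multinomial with $M$ trials and $K$ equally likely outcomes, then
\[
\PP(X=x)\le CM^{-(K-1)/2}\exp\big(-c\|x-\EE X\|^2/M\big).
\]
For possible values with $\|x-\EE X\|=O(\sqrt M)$, we also have $\PP(X=x)\ge cM^{-(K-1)/2}$.
\item If $X$ is a sum of $M$ independent Bernoulli variables with parameters among the $d_{ij}$, then
\[
\PP(X=x)\le CM^{-1/2}\exp\big(-c(x-\EE X)^2/M\big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Stirling's formula gives the lower bound, and also both upper bounds without their exponential factors. In the second case, note that $X$ has an independent binomial summand with at least $M/k^2$ trials.

Now split the trials into two halves. If $X=x$, one half deviates from its mean by at least $\|x-\EE X\|/2$, and given its value, the other half must take one specific value. Apply Hoeffding's inequality to the former half and the bound just obtained to the latter.
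\end{proof}

The following is a special case of the approximation theorem of Koml\'os, Major and Tusn\'ady \cite[Theorem 1]{kmt}.

\begin{lem}\label{kmtlemma}
For every $d\in(0,1)$ there are $c,C>0$ with the following property. A variable $X\sim\mathit{Bin}(M,d)$ can be coupled to a normal variable $\tilde X$ with the same mean and variance so that
\[
\PP\big(|X-\tilde X|>C\log M+x\big)\le C\exp(-cx)\qquad\text{for all }x\ge0.
\]
\end{lem}

\begin{lem}\label{typicallemma}
If $C_0$ is large enough and $\theta>0$ is small enough, then $(G_n,R)$ is typical with probability $1-O(n^{-2K})$.
\end{lem}
\begin{proof}
The bound on $\nu$ follows from Hoeffding's inequality. Fix a labelling that satisfies it, so that all $n_\alpha\ge n/(2K)$. Then $P_{\alpha\beta}$ is an average of order $n^2$ independent indicators, with mean $g_\alpha\cdot Dg_\beta+O(1/n)$. For $v\in A_i$, $x_{v\beta}$ is an average of order $n$ independent indicators, with mean $(Dg_\beta)_i+O(1/n)$. Hoeffding's inequality and a union bound give (T1).

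For (T2), fix $i$, $\alpha$ and a set $A\subseteq A_i$ of $\lfloor n^{1/3}\rfloor$ nodes. For $v\in A$, let $z'_{v\beta}$ be $\sqrt n/n_\beta$ times the centred number of links from $v$ to $B_\beta\setminus A$. Then $z'_{v\beta}-z_{v\beta}=O(n^{-1/6})$. The variables $z'_{v\beta}$ are independent, with variances bounded above and below.

By the Berry--Esseen theorem, whose error here is $O(n^{-1/2})$, we have for small $\theta$
\[
\PP\big(z'_{v\alpha}\ge\theta\sqrt{\log n}+1\big)\ge n^{-1/7},\qquad\PP\big(|z'_{v\beta}|\le1\big)\ge c.
\]
The probability that no $v\in A$ is suitable is therefore at most $\exp(-cn^{1/3-1/7})$.
\end{proof}

Let $\mathbf A$ be the adjacency matrix of $G_n$, and let $\bar{\mathbf A}_{vw}=d_{ij}$ for $v\in A_i$ and $w\in A_j$, including $v=w$.

\begin{lem}\label{graphlemma}
There are constants $C,C_3,\epsilon_0>0$ such that, with high probability, $G_n$ has the following properties.
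\begin{enumerate}
\item The operator norm of $\mathbf A-\bar{\mathbf A}$ is at most $C\sqrt n$.
\item Every labelling with all $n_\alpha\ge n/(2K)$ satisfies $\sum_v\|z_v\|^2\le C_3n$.
\item If $K=k$, then $\Phi$ maps every labelling that differs from the true one on at most $\epsilon_0n$ nodes to the true one.
\end{enumerate}
\end{lem}
\begin{proof}
For a fixed Euclidean unit vector $y$, Hoeffding's inequality gives
\[
\PP\big(|y\cdot(\mathbf A-\EE\mathbf A)y|>t\big)\le2\exp(-t^2).
\]
Take $t=2\sqrt n$ and a union bound over a $1/4$-net of the sphere with at most $9^n$ points. As $\EE\mathbf A-\bar{\mathbf A}$ is diagonal with norm at most one, the first claim follows.

The vector $(z_{v\beta})_v$ equals $(\sqrt n/n_\beta)(\mathbf A-\bar{\mathbf A})\one_{B_\beta}$. Hence $\sum_vz_{v\beta}^2\le C^2n^2/n_\beta\le2KC^2n$, which gives the second claim.

By Hoeffding's inequality, with high probability every $v\in A_i$ has $(d_{ij}+o(1))|A_j|$ neighbours in $A_j$, uniformly in $v$, $i$ and $j$. For a labelling as in the third claim and $v\in A_i$, the quantities $\pi_\beta$, $x_{v\beta}$ and $P_{\alpha\beta}$ are then within $O(\epsilon_0)$ of $\gamma_\beta$, $d_{i\beta}$ and $d_{\alpha\beta}$. Thus
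\[
s_i(v)-s_\alpha(v)=\sum_\beta\gamma_\beta\big[\varphi(d_{i\beta})-\varphi(d_{\alpha\beta})-\varphi'(d_{\alpha\beta})(d_{i\beta}-d_{\alpha\beta})\big]+O(\epsilon_0).
\]
For $\alpha\ne i$ the sum is positive, because $\varphi$ is strictly convex and the rows of $D$ are distinct. The third claim follows for small $\epsilon_0$.
\end{proof}

\end{document}
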